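# A SAMPLED OPTIMALITY CONDITION FOR CONCAVE MAXIMIZATION WITH LAYERS OF CONSTRAINTS ON THE TOTAL AMOUNT OF RESOURCES

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the maximization of a twice continuously differentiable, nonseparable concave function of $n$ expenditures under $h$ nested layers of budgets. Hohzaki and Iida treated two layers. We strengthen their optimality condition to a two-sided estimate of the optimality gap, expressed through random samples of $O(\log n)$ partial derivatives on average. The sampling scheme has total cost $O(n\log n\cdot\min\{h,\log n\})$, and in the worst case no scheme of this kind has a smaller order. For general submodular constraints the corresponding cost is between $n^{3/2-o(1)}$ and $O(n^{3/2})$. For layered budgets and a strongly concave reward, the condition gives a feasible method that reaches expected relative error $\varepsilon$ with $\tilde O(n\sqrt\kappa\log(1/\varepsilon))$ partial derivatives on average, however many budgets there are. Here $\kappa$ is the largest curvature along one expenditure divided by the modulus of strong concavity. The worst-case bound of accelerated gradient projection is $O(n^{3/2}\sqrt\kappa\log(1/\varepsilon))$.

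## 1. Introduction

This paper is concerned with the allocation of a resource that is limited both in total and on groups of activities. The subject goes back to Koopman's distribution of search effort [10]. For a separable reward, very fast algorithms are known even for nested and tree-structured budgets; see Ibaraki and Katoh [9], Hochbaum [7] and Vidal et al. [21]. The search for a moving target leads to a nonseparable reward. Hohzaki and Iida [8] considered a strictly concave reward on $K$ cells and $T$ time points, with one budget for each time and one for the whole horizon. They characterized the optimum by Lagrange multipliers and proposed two methods based on them. Their condition involves all $n=KT$ partial derivatives and does not measure how far a plan is from optimal. They gave no rate of convergence.

Later work on first-order methods supplies rates. Let $L$ bound the curvature along each single variable, let $\mu>0$ be the modulus of strong concavity, and put $\kappa=L/\mu$. We count evaluations of partial derivatives and omit logarithmic factors.

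- With bounds on single variables only, accelerated random coordinate methods need $n\sqrt\kappa$ evaluations (Nesterov [16], Lin, Lu and Xiao [13]).
- With one coupling equation and no bounds, random pairs of variables give a count linear in $n$ (Necoara et al. [14]). With bounds, the estimate of Necoara and Patrascu [15] is $n^2\kappa$. The greedy rules of Tseng and Yun [20] and Ramesh et al. [17] read the whole gradient at each step.
- With arbitrary convex constraints, accelerated gradient projection and the method of Hanzely et al. [6] need $n\sqrt{\Lambda/\mu}$ evaluations, where $\Lambda$ is the Lipschitz constant of the whole gradient. Since $\Lambda$ can be of order $nL$, this is $n^{3/2}\sqrt\kappa$ in the worst case. Cutting plane methods [11] need $n^2$.

For the problem of [8], the best earlier bound known to us in terms of $n$ and $\kappa$ is thus $\min\{n^{3/2}\sqrt\kappa,\,n^2\}$. We replace the first term by $n\sqrt\kappa$, which is the rate known when there are no budgets at all. The result holds for any number of layers, and the number of budgets may be proportional to $n$. It follows from a new quantitative optimality condition, whose cost we determine up to a constant factor.

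Section 2 formulates the problem. Section 3 proves the optimality condition and relates its cost to the structure of the constraints. Section 4 gives two algorithms and their rates. Section 5 applies them to the search model.

## 2. Description and Formulation of the Problem

- (AS1) There are $n\ge2$ activities, indexed by $N=\{1,\dots,n\}$. The expenditure on activity $i$ is $x_i$, and $x(A)=\sum_{i\in A}x_i$.
- (AS2) $\mathcal L$ is a laminar family of nonempty subsets of $N$: any two members are disjoint or nested. It contains $N$ and all singletons. Each $A\in\mathcal L$ has limits $\underline\Phi(A)\le\overline\Phi(A)$, possibly infinite. The region $\Psi$ in (1) is nonempty and bounded.
- (AS3) The reward $f$ is twice continuously differentiable near $\Psi$. There are constants $L>0$ and $\mu\ge0$ such that, on $\Psi$, we have $-\nabla^2f\succeq\mu I$ and $-\partial^2f/\partial x_i^2\le L$ for every $i$.

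The problem is

$$P:\quad \max_{x\in\Psi}f(x),\qquad \Psi=\{x\in\mathbb R^n\mid \underline\Phi(A)\le x(A)\le\overline\Phi(A),\ A\in\mathcal L\}.\tag{1}$$

The *number of layers* $h$ is the largest number of non-singleton members of $\mathcal L$ that contain one index. Put $\bar h=\min\{h,\log_2n\}$.

The problem of [8] is the case $h\le 2$ in which $x_{(i,t)}=c_{it}\varphi(i,t)$, where $\varphi(i,t)$ is the effort and $c_{it}$ its unit cost. The non-singleton members of $\mathcal L$ are then the time slices and $N$. Its reward satisfies (AS3) with $\mu=0$ and some $L$. Note that $L$ and $\mu$ always refer to the expenditure variables.

Let $f^*$ be the optimal value and $\Delta(x)=f^*-f(x)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm and $\chi_S$ for the indicator vector of $S$. A positive semidefinite matrix with diagonal at most $L$ has all its entries in $[-L,L]$. Hence, for $x,x+e\in\Psi$,

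$$\frac\mu2\|e\|^2\le f(x)+\langle\nabla f(x),e\rangle-f(x+e)\le\frac L2\|e\|_1^2.\tag{2}$$

## 3. Necessary and Sufficient Conditions for Optimality

### 3.1 A sampled condition

For $x\in\Psi$, $g\in\mathbb R^n$ and $R\subseteq N$, define

$$\Gamma_R(x,g)=\max\Big\{\langle g,e\rangle-\frac L2\|e\|_1^2\ \Big|\ x+e\in\Psi,\ e_i=0\text{ for }i\notin R\Big\}.$$

By (2), $\Gamma_R(x,\nabla f(x))$ is a gain that can be secured after reading only the partial derivatives in $R$. For $R=N$ and a single sum constraint, this is the 1-norm step studied in [17].

A *sampling scheme* is a family of weights $r_R\ge0$, $R\subseteq N$. Its mass, its cost and its sampled gain are

$$Z=\sum_Rr_R,\qquad W=\sum_Rr_R|R|,\qquad G(x)=\sum_Rr_R\Gamma_R(x,\nabla f(x)).$$

If $R$ is drawn with probability $r_R/Z$, its expected size is $W/Z$ and its expected gain is $G(x)/Z$.

**Theorem 1 (Sampled Necessary and Sufficient Condition)** *Assume (AS1)–(AS3). There is a sampling scheme, depending only on $\mathcal L$, with*

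$$n\le Z\le W\le n+\bar h\,n\log_2n,\qquad W/Z\le4\log_2n,$$

*such that for all $x,y\in\Psi$ and $g\in\mathbb R^n$,*

$$\sum_Rr_R\Gamma_R(x,g)\ge\frac14\langle g,y-x\rangle-8L\|y-x\|^2.\tag{3}$$

*Consequently the following hold for every $x\in\Psi$.*

- (i) *$x$ is optimal if and only if $G(x)=0$.*
- (ii) *If $x$ is at distance $D>0$ from the optimal set, then*
$$\min\Big\{\frac{\Delta(x)}8,\ \frac{\Delta(x)^2}{512LD^2}\Big\}\le G(x)\le Z\Delta(x).$$
- (iii) *If $\mu>0$ and $\kappa=L/\mu$, then*
$$\frac{\Delta(x)}{256\kappa}\le G(x)\le Z\Delta(x).\tag{4}$$

For two layers, (i) is equivalent to the multiplier condition of [8, Theorem 1], and (ii) and (iii) make it quantitative.

The proof needs two lemmas. Form the tree whose vertices are the members of $\mathcal L$, each joined to the smallest member that properly contains it. Identify the singletons with the indices. The first lemma is the standard construction of a 2-hop cover [2] of a tree.

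**Lemma 1** *There is a list of hubs $(v,U_v)$, where $v$ is a vertex, $U_v\subseteq N$ and $|U_v|\ge2$, with two properties. Each index belongs to at most $\bar h$ of the sets $U_v$. For any distinct indices $i,j$, some hub has $i,j\in U_v$ and $v$ on the path between $i$ and $j$.*

**Proof:** If $h\le\log_2n$, take $(A,A)$ for each non-singleton $A\in\mathcal L$.

Otherwise proceed recursively, starting from the whole tree. In a subtree containing a set $U$ of at least two indices, choose a centroid $v$, that is, a vertex whose deletion leaves at most $|U|/2$ indices in each component. Record $(v,U)$ and treat the components in the same way. The sizes at least halve, so an index is recorded at most $\log_2n$ times. The first vertex deleted from the path between $i$ and $j$ gives the required hub. **Q.E.D.**

The second lemma is the main step. It represents a large transfer as an exact average of small transfers supported on random subsets. For $|U|\ge2$ put

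$$\mathcal P(U)=\{2^{-j}\mid j=0,1,\dots;\ 2^j\le|U|/2\}.$$

Let $\mathrm E_p$ denote expectation over a set $R$ that contains each element of $U$ independently with probability $p$.

**Lemma 2** *Let $a,b\in\mathbb R_+^U$ have disjoint supports and equal totals. For $p\in\mathcal P(U)$ and $R\subseteq U$ there are vectors $0\le a^{p,R}\le a$ and $0\le b^{p,R}\le b$, supported on $R$ and with a common total $w^{p,R}$, such that*

$$\sum_p\frac1p\mathrm E_p\,a^{p,R}=\frac a4,\qquad\sum_p\frac1p\mathrm E_p\,b^{p,R}=\frac b4,\qquad\sum_p\frac1p\mathrm E_p(w^{p,R})^2\le4\|a+b\|^2.\tag{5}$$

**Proof:** We may assume that the common total $m$ is positive. Decompose $a$ and $b$ along their upper level sets:

$$a=\sum_S\alpha_S\frac{\chi_S}{|S|},\qquad b=\sum_B\beta_B\frac{\chi_B}{|B|}.$$

The sets $S$ form a chain, so do the sets $B$, and the coefficients are positive. With $m_{SB}=\alpha_S\beta_B/m$ we have

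$$a=\sum_{S,B}m_{SB}\frac{\chi_S}{|S|},\qquad b=\sum_{S,B}m_{SB}\frac{\chi_B}{|B|}.\tag{6}$$

Since $S$ and $B$ are disjoint, there is a unique $p\in\mathcal P(U)$ with $1/p\le\min\{|S|,|B|\}<2/p$. Assign the pair $(S,B)$ to this $p$. Let $a^p$ and $b^p$ be the parts of (6) assigned to $p$, and let $m_p$ be their common total.

Fix a pair assigned to $p$ and put

$$X=\frac{|R\cap S|}{p|S|},\qquad Y=\frac{|R\cap B|}{p|B|}.$$

These variables are independent, with mean 1 and variance at most 1. Therefore

$$\mathrm E_p\min\{X,Y\}=1-\tfrac12\mathrm E_p|X-Y|\ge1-\tfrac{\sqrt2}2>\tfrac14.$$

The variable $\xi_{SB}=\min\{X,Y\}/(4\,\mathrm E_p\min\{X,Y\})$ thus satisfies

$$0\le\xi_{SB}\le\min\{X,Y\},\qquad\mathrm E_p\xi_{SB}=\tfrac14,\qquad\mathrm E_p\xi_{SB}^2\le\mathrm E_pXY=1.$$

Spread the amount $p\,m_{SB}\xi_{SB}$ evenly over $R\cap S$, and the same amount evenly over $R\cap B$. The amount is zero if either set is empty. Summing over the pairs assigned to $p$ defines $a^{p,R}$ and $b^{p,R}$.

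An element of $S$ receives at most $m_{SB}/|S|$ from the pair, because $\xi_{SB}\le X$. By symmetry it receives $p\,m_{SB}/(4|S|)$ on average. The same holds for $B$. This proves the bounds on the vectors and the two identities in (5).

By Minkowski's inequality, $\mathrm E_p(w^{p,R})^2\le p^2m_p^2$. Let $Q_p$ be the union of all the sets $S$ and $B$ that have fewer than $2/p$ elements. These sets form two chains, so $|Q_p|<4/p$. Every pair assigned to $p$ has one of its two sets inside $Q_p$. Hence

$$m_p\le(a^p+b^p)(Q_p)\le\sqrt{4/p}\;\|a^p+b^p\|.$$

The vectors $a^p+b^p$ are non-negative and sum to $a+b$, so

$$\sum_p p\,m_p^2\le4\sum_p\|a^p+b^p\|^2\le4\|a+b\|^2.$$

This gives the inequality in (5). **Q.E.D.**

**Proof of Theorem 1:** *The scheme.* Give weight 1 to each singleton. For each hub $(v,U_v)$ and each $p\in\mathcal P(U_v)$, distribute weight $1/p$ according to the law of the random subset of $U_v$ of density $p$.

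The singletons contribute $n$ to both $Z$ and $W$. A hub contributes $|U_v|\lfloor\log_2|U_v|\rfloor$ to $W$, and between $|U_v|/4$ and $|U_v|$ to $Z$. Since $\sum_v|U_v|\le\bar hn$, the bounds on $Z$ and $W$ follow.

*Transfers through a hub.* Attach an extra leaf 0 above the vertex $N$. Give the edge above $A\in\mathcal L$ the downward capacity $\overline\Phi(A)-x(A)$ and the upward capacity $x(A)-\underline\Phi(A)$. For $e\in\mathbb R^n$ there is a unique flow on the tree that delivers $e_i$ to each index $i$ and draws the balance from leaf 0. We have $x+e\in\Psi$ exactly when this flow respects the capacities.

Call $a\ge0$ *collectable at $v$* if sending $a_i$ from every $i$ to $v$ simultaneously respects the capacities. Call $b\ge0$ *deliverable from $v$* if sending $b_i$ from $v$ to every $i$ does. These two flows use each edge in opposite directions. So if $a(N)=b(N)$, then $x+b-a\in\Psi$. Define

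$$\Gamma_R^v(x,g)=\max\{\langle g,b-a\rangle-2Lw^2\},\tag{7}$$

where $a$ is collectable at $v$, $b$ is deliverable from $v$, both are supported on $R$, and $a(N)=b(N)=w$. Since $\|b-a\|_1\le2w$, we have $\Gamma_R^v\le\Gamma_R$. We prove the lower bounds with the smaller quantity $\Gamma_R^v$ for the samples drawn from hub $v$. Section 4 uses this stronger form.

*Proof of (3).* Let $d=y-x$. Decompose its flow into weighted paths between leaves, each following the direction of the flow on every edge. This is a conformal decomposition, as used in [15, 20]. Each leaf is only an origin or only a destination. Any collection of parts of these paths, with the same or smaller weights, respects the capacities.

Let $s\in\mathbb R^n$ be the change produced by the paths with an end at leaf 0. Changing the single variable $x_i$ by $s_i/4$ is feasible, so

$$\sum_i\Gamma_{\{i\}}(x,g)\ge\frac14\langle g,s\rangle-\frac L{32}\|s\|^2.\tag{8}$$

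Assign each remaining path to a hub provided by Lemma 1 for its two ends. Let $a^v$ and $b^v$ record the amounts leaving the origins and reaching the destinations of the paths assigned to $v$. They have disjoint supports in $U_v$ and equal totals. Because these paths pass through $v$, every vector between 0 and $a^v$ is collectable at $v$, and every vector between 0 and $b^v$ is deliverable from $v$. Lemma 2 gives

$$\sum_{p\in\mathcal P(U_v)}\frac1p\mathrm E_p\Gamma_R^v(x,g)\ge\frac14\langle g,b^v-a^v\rangle-8L\|a^v+b^v\|^2.\tag{9}$$

We have $d=s+\sum_v(b^v-a^v)$ and $|d_i|=|s_i|+\sum_v(a_i^v+b_i^v)$. The second identity implies

$$\|s\|^2+\sum_v\|a^v+b^v\|^2\le\|d\|^2.$$

Adding (8) and all the inequalities (9) proves (3).

*Consequences.* By (2), $0\le\Gamma_R(x,\nabla f(x))\le\Delta(x)$, which gives the upper bounds. Let $x^*$ be an optimum nearest to $x$, at distance $D$. Apply (3) with $g=\nabla f(x)$ and $y=x+\tau(x^*-x)$, where $0\le\tau\le1$. By (2),

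$$G(x)\ge\frac\tau4\Big(\Delta(x)+\frac\mu2D^2\Big)-8L\tau^2D^2.$$

The choice $\tau=\min\{1,\Delta(x)/(64LD^2)\}$ gives (ii), and (i) follows. The choice $\tau=\mu/(64L)$ gives (iii). **Q.E.D.**

### 3.2 Relation between the number of layers and the cost of sampling

We now show that both factors $\bar h$ and $\log n$ are necessary. Take $L=\mu=1$. Call a scheme *valid at $x$* if $G(x)\ge\Delta(x)/256$ for every reward of the form

$$f(y)=\langle g,y-x\rangle-\tfrac12\|y-x\|^2.\tag{10}$$

This asks much less than (4). The scheme may depend on $x$ and on the limits, and only separable quadratic rewards are tested.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For $n=2^{k+1}$ and $1\le h\le k$, there are a region $\Psi$ with $h$ layers and a point $x\in\Psi$ such that every scheme valid at $x$ has $W\ge c\,h\,n\log_2n$.*

**Proof:** *The region.* Take a complete binary tree of depth $k$, with the root at depth 0. Each leaf holds two indices: a donor with $x_i=1$ and a receiver with $x_i=0$. Identify a node with the set of indices below it. Put $\epsilon_j=n^{-6(h-j)}$ and define $\Psi$ by

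$$0\le y_i\le1,\qquad y(A)\le x(A)+\epsilon_j\quad\text{for each node $A$ of depth $j<h$}.$$

*The rewards.* Fix $0\le j<h$ and $0\le q\le k-j-1$. For each node $A$ of depth $j$, choose independently and uniformly one node of depth $j+q+1$ in the subtree of its left child, and one in the subtree of its right child. There are $2^q$ choices for each. Let $S_A$ be the donors of the first node and $B_A$ the receivers of the second.

Put $\delta=n^4\epsilon_j$. In (10), let $g_i=\delta$ on the sets $S_A$ and $g_i=2\delta$ on the other donors. Let $g_i=2\delta$ on the sets $B_A$ and $g_i=\delta$ on the other receivers.

Take $\delta/2$ from each member of every $S_A$ and give $\delta/2$ to each member of every $B_A$. The totals of nodes of depth at most $j$ do not change. Those of deeper nodes change by at most $n\delta\le\epsilon_{j+1}$. So the move is feasible. It consists of $n2^{-q-2}$ disjoint transfers, each gaining $\delta^2/4$, and hence

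$$\Delta(x)\ge\delta^2n\,2^{-q-4}.$$

Now fix a nonempty set $R$. Since $\langle g,e\rangle\le2\delta\|e\|_1$, we always have $\Gamma_R(x,g)\le2\delta^2$. A feasible change $e$ supported on $R$ is non-positive on donors and non-negative on receivers, and $e(A)\le\epsilon_j$ at depth $j$. If $R$ misses $B_A$, then $\sum_{i\in A}g_ie_i\le\delta e(A)$. If $R$ misses $S_A$, this sum is at most $2\delta e(A)$. Thus $\Gamma_R(x,g)\le2n\delta\epsilon_j=2\delta^2n^{-3}$, unless $R$ meets both $S_A$ and $B_A$ for some $A$.

Let $\ell_A$ and $\ell'_A$ count the nodes of depth $j+q+1$ that meet $R$ in the left and right subtrees of $A$. Put $C_{jq}(R)=\sum_A\ell_A\ell'_A$. The exceptional event has probability at most $\min\{1,4^{-q}C_{jq}(R)\}$. Averaging the validity condition over the rewards gives

$$2^{-13}n\le\sum_{R\ne\emptyset}r_R\Big(\min\{2^q,\,2^{-q}C_{jq}(R)\}+2^qn^{-3}\Big).\tag{11}$$

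*A counting estimate.* We claim that, for an absolute constant $C$,

$$\sum_{j,q}\min\{2^q,\,2^{-q}C_{jq}(R)\}\le C|R|.\tag{12}$$

Call a node a fork if both its children meet $R$. Let $F_s$ be the number of forks of depth $s$, and $F_s(A)$ the number of those in the subtree of $A$. Then $\sum_sF_s<|R|$.

If $\ell_A\ell'_A>0$, then $\ell_A+\ell'_A-1=\sum_{u=0}^qF_{j+q-u}(A)$, and each of $\ell_A,\ell'_A$ is at most this sum. Write $s=j+q-u$. The Cauchy–Schwarz inequality and $\sum_u(u+1)^{-2}<2$ give

$$\ell_A\ell'_A\le2\sum_{u=0}^q(u+1)^2F_s(A)^2.$$

Moreover $F_s(A)\le\min\{2^{q-u},F_s\}$ and $\sum_AF_s(A)=F_s$. The function $\min\{2^q,\cdot\}$ is subadditive on non-negative numbers. Omitting terms with $F_s=0$, we obtain

$$\begin{aligned}\min\{2^q,2^{-q}C_{jq}(R)\}&\le2\sum_{u=0}^q(u+1)^2F_s\min\Big\{2^{-u},\frac{2^q}{F_s},\frac{F_s}{2^q}\Big\}\\&\le2\sum_{u=0}^q(u+1)^22^{-u/2}F_s\min\Big\{\frac{2^q}{F_s},\frac{F_s}{2^q}\Big\}^{1/2}.\end{aligned}$$

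The triple $(s,u,q)$ determines $j$, so we may sum over these triples instead. For fixed $s$, the last factor sums over $q$ to less than 7. The series $\sum_u(u+1)^22^{-u/2}$ converges, and $\sum_sF_s<|R|$. This proves (12).

Finally, sum (11) over all pairs $(j,q)$. There are at least $h(k+1)/2$ of them, and $\sum_{j,q}2^qn^{-3}\le1\le|R|$. The result is $2^{-14}hn\log_2n\le(C+1)W$. **Q.E.D.**

For $h=2$ this region is an instance of the model of [8]. The worst-case cost of a valid scheme for that model is therefore of the exact order $n\log n$.

### 3.3 Constraints without layers

A more general class in resource allocation [9] is that of submodular constraints. The feasible region is then a base polytope

$$\Psi=\{x\mid x(S)\le\rho(S)\ (S\subseteq N),\ x(N)=\rho(N)\},$$

where $\rho$ is submodular and $\rho(\emptyset)=0$. A sampled condition still exists, but its cost is no longer nearly linear.

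**Theorem 3**

- (i) *There is a scheme depending only on $n$, with $W\le2n\lceil\sqrt n\rceil$, that satisfies (3) on every base polytope. Under (AS3) it therefore satisfies (i)–(iii) of Theorem 1.*
- (ii) *For infinitely many $n$ there are a base polytope and a point $x$ in it such that every scheme valid at $x$ has $W\ge n^{3/2-o(1)}$.*

**Proof:** (i) We use a continuous form of the Greene–Magnanti exchange property [4]. Suppose that $x$ and $x+b-a$ lie in $\Psi$, with $b\ge0$, $a=\sum_la^l$ and $a^l\ge0$. Then $b=\sum_lb^l$ for some $b^l\ge0$ with $x+b^l-a^l\in\Psi$.

By induction it suffices to treat two parts. The function $\sigma(S)=\rho(S)-x(S)$ is non-negative and submodular. Hence

$$\sigma_l(S)=\min_{S'\supseteq S}\{\sigma(S')+a^l(S')\},\qquad l=1,2,$$

are polymatroid rank functions. For $S_1,S_2\supseteq S$,

$$\sigma(S_1)+a^1(S_1)+\sigma(S_2)+a^2(S_2)\ge\sigma(S_1\cap S_2)+a(S_1\cap S_2)\ge b(S).$$

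So $b$ lies in the polymatroid of $\sigma_1+\sigma_2$. That polymatroid is the Minkowski sum of those of $\sigma_1$ and $\sigma_2$ [18, Chapter 44]. Thus $b=b^1+b^2$ with $b^l\ge0$ and $b^l(S)\le\sigma(S)+a^l(S)$ for all $S$. Since $\sigma(N)=0$ and $b(N)=a(N)$, we have $b^l(N)=a^l(N)$. This proves the property. As $-\Psi$ is also a base polytope, the roles of $a$ and $b$ may be exchanged.

Let $k=\lceil\sqrt n\rceil$. Colour $N$ twice, choosing all colours independently and uniformly from $k$ possibilities. Let $R_{ll'}$ be the union of class $l$ of the first colouring and class $l'$ of the second. Let $r_R$ be the expected number of pairs $(l,l')$ with $R_{ll'}=R$. Then $W\le2kn$.

Write $y-x=b-a$ with $a,b\ge0$ of disjoint supports. Split $a$ into parts $a^l$ by the first colouring, and obtain the vectors $b^l$ from the exchange property. Split each $b^l$ into parts $b^{ll'}$ by the second colouring, and obtain the corresponding parts $a^{ll'}$ of $a^l$. The changes $b^{ll'}-a^{ll'}$ are feasible at $x$, are supported on $R_{ll'}$, and sum to $y-x$.

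When a vector $z\ge0$ is split by a random colouring, the squared totals of its parts have expected sum at most $\|z\|^2+\|z\|_1^2/k$. Applying this twice gives

$$\mathrm E\sum_{l,l'}\|b^{ll'}\|_1^2\le\|b\|^2+\frac{\|a\|^2}k+\frac{\|a\|_1^2}{k^2}\le2\|y-x\|^2.$$

Using $e=(b^{ll'}-a^{ll'})/4$ in $\Gamma_{R_{ll'}}$ now gives (3).

(ii) We use induced matchings, an idea taken from monotonicity testing [3]. Alon, Moitra and Sudakov [1] constructed, for infinitely many $\nu$, a graph with $\nu$ vertices and $(1-o(1))\binom\nu2$ edges whose edge set is partitioned into induced matchings $E_1,\dots,E_t$, each of size at least $m=\nu^{1-o(1)}$. Necessarily $t\ge(1-o(1))\nu$.

Take two indices $u^-,u^+$ for each vertex $u$, so that $n=2\nu$. Each vertex $u$ distributes one unit among $u^-$ and the indices $v^+$ with $v$ adjacent to $u$. The resulting region is a Minkowski sum of coordinate simplices, and hence a base polytope. Let $x$ keep every unit at $u^-$.

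For a matching $E_j$, put $g(u^-)=0$ and $g(u^+)=1$ if $E_j$ covers $u$. Otherwise put $g(u^-)=1$ and $g(u^+)=0$. Since $E_j$ is induced, a transfer from $u^-$ to $v^+$ has positive linear gain only if $uv\in E_j$. Transferring $1/2$ along each of these $2|E_j|$ pairs shows that $\Delta(x)\ge m/2$ for the reward (10).

On the other hand, $\Gamma_R(x,g)\le\max_w(w-2w^2)=1/8$. Also $\Gamma_R(x,g)=0$ unless $R$ contains one of these pairs. A fixed $R$ contains such a pair for at most $\min\{t,|R|^2\}\le\sqrt t\,|R|$ matchings. Summing the validity condition over $j$ gives $tm/512\le\sqrt t\,W/8$. Thus $W\ge m\sqrt t/64=n^{3/2-o(1)}$. **Q.E.D.**

## 4. Methods for Optimal Solution

We return to problem $P$. The constants $L,\mu$ and a point $x^0\in\Psi$ are assumed to be given. In the model of [8] one may take $x^0=0$.

### 4.1 Solution of the sampled problems

The vectors supported on $R$ and collectable at $v$ are defined by upper limits on a laminar family, so they form a polymatroid. So do the deliverable vectors. For a fixed $w$, problem (7) is therefore solved by the greedy algorithm [18, Chapter 44]. Fill $a$ in increasing order of $g_i$ and $b$ in decreasing order, each entry as far as the capacities allow, until the total $w$ is reached. The resulting value is a concave, piecewise quadratic function of $w$ with at most $2|R|$ pieces. One scan maximizes it. The problem for a singleton sample is a quadratic in one variable on an interval.

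Apart from sorting, this takes $O(|R|)$ operations that find the least capacity on a tree path or add a constant along a path. Each takes $O(h)$ time directly, or $O(\log n)$ time with dynamic trees [19]. The set $R$ can be generated from its geometrically distributed gaps. After $O(n\log n)$ preprocessing, a sample thus costs $O((1+|R|)\log n)$ operations on real numbers, besides the $|R|$ partial derivatives.

### 4.2 Algorithms for optimal solution

**(1) Sampled exchange method**

**Algorithm SE**

- (SE1) Set $x=x^0$.
- (SE2) Choose a singleton $R=\{i\}$, each with probability $1/Z$, or a pair $(v,p)$, each with probability $1/(pZ)$. In the second case draw $R\subseteq U_v$ with density $p$.
- (SE3) Evaluate $g_i=\partial f(x)/\partial x_i$ for $i\in R$. Solve the singleton problem or (7), apply the optimal change to $x$, and return to (SE2).

Every iterate is feasible. By (2) and the stronger form of (4) proved above, one step gains at least $\Delta(x)/(256\kappa Z)$ on average when $\mu>0$. After $k$ steps,

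$$\mathrm E\,\Delta(x)\le\exp\Big(-\frac k{256\kappa Z}\Big)\Delta(x^0).\tag{13}$$

These steps use $kW/Z$ partial derivatives on average.

**(2) Accelerated sampled exchange method**

We place SE inside an accelerated proximal point iteration. This device is due to Güler [5] and to Lin, Mairal and Harchaoui [12]. We include a proof for the version used here. Let $\mu>0$ and $\theta=\sqrt{\mu/(L+\mu)}$.

**Algorithm ASE**

- (ASE1) Set $x=z=x^0$.
- (ASE2) Put $y=(x+\theta z)/(1+\theta)$. Starting from $x$, run $\lceil512Z\ln(48/\theta^2)\rceil$ steps of SE for the reward $f(\cdot)-\frac L2\|\cdot-y\|^2$, with $2L$ in place of $L$. Call the result $x^+$.
- (ASE3) Put $z^+=x+(x^+-x)/\theta$. Replace $(x,z)$ by $(x^+,z^+)$ and return to (ASE2).

The points $y$ and $z$ need not be feasible, but derivatives of $f$ are evaluated only in $\Psi$.

**Theorem 4** *Assume (AS1)–(AS3) with $\mu>0$, and let $0<\varepsilon<1$. After $\lceil(4/\theta)\ln(2/\varepsilon)\rceil$ rounds, ASE has a point $x\in\Psi$ with $\mathrm E\,\Delta(x)\le\varepsilon\Delta(x^0)$. The expected number of partial derivatives evaluated is*

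$$O\big(\bar h\,n\log n\cdot\sqrt\kappa\,\log(2\kappa)\log(2/\varepsilon)\big),\tag{14}$$

*with an absolute implied constant. The expected number of other operations is at most $O(\log n)$ times (14). For the doubly layered problem, $\bar h\le2$ for all $K$ and $T$.*

**Proof:** Let $x^*$ be the optimum and put $V=\Delta(x)+\frac\mu2\|z-x^*\|^2$. Consider one round, conditionally on the past. Let

$$F(\cdot)=\Delta(\cdot)+\frac L2\|\cdot-y\|^2.$$

On $\Psi$ this function is non-negative and $(L+\mu)$-strongly convex. Let $\hat x$ be its minimizer on $\Psi$ and put $\delta=F(x^+)-F(\hat x)$.

Since $L\theta^2\le\mu$ and $\frac\mu2\|x-x^*\|^2\le\Delta(x)$,

$$F(x)\le\Delta(x)+\frac\mu2\|z-x\|^2\le3V.$$

The reward in (ASE2) satisfies (AS3) with $(2L,L)$ in place of $(L,\mu)$. So (13) applies with $\kappa=2$ and gives

$$\mathrm E\,\delta\le\frac{\theta^2}{48}F(x)\le\frac{\theta^2}{16}V.\tag{15}$$

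Put $u=(1-\theta)x+\theta x^*\in\Psi$. Strong convexity of $\Delta$ gives

$$\Delta(u)\le(1-\theta)\Delta(x)-\frac\mu2\theta(1-\theta)\|x-x^*\|^2.$$

Also $u-y=\theta\,[\theta(x^*-x)+(x^*-z)]/(1+\theta)$ and $L\theta^2=\mu(1-\theta^2)$. Convexity of the squared norm then gives

$$\frac L2\|u-y\|^2\le\frac\mu2(1-\theta)\big(\theta\|x-x^*\|^2+\|z-x^*\|^2\big).$$

Adding the last two inequalities, we get $F(u)\le(1-\theta)V$.

Since $u-x^+=\theta(x^*-z^+)$, the new value of $V$ is

$$V^+=\Delta(x^+)+\frac{L+\mu}2\|u-x^+\|^2.$$

We have $\Delta(x^+)\le F(\hat x)+\delta$ and

$$\|u-x^+\|^2\le(1+\theta/2)\|u-\hat x\|^2+(1+2/\theta)\|x^+-\hat x\|^2.$$

Strong convexity of $F$ gives $\frac{L+\mu}2\|u-\hat x\|^2\le F(u)-F(\hat x)$ and $\frac{L+\mu}2\|x^+-\hat x\|^2\le\delta$. Using $F(\hat x)\ge0$, we conclude that

$$V^+\le\Big(1+\frac\theta2\Big)F(u)+\Big(2+\frac2\theta\Big)\delta\le\Big(1-\frac\theta2\Big)V+\frac{4\delta}\theta.$$

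By (15), $\mathrm E\,V^+\le(1-\theta/4)V$. Initially $V\le2\Delta(x^0)$, so the stated accuracy follows.

Each round uses $O(W\log(2\kappa))$ partial derivatives on average, and $1/\theta=\sqrt{1+\kappa}$. Theorem 1 gives (14). The bound on the other operations follows from Section 4.1 and $n\le Z\le W$. **Q.E.D.**

Strong concavity can be dropped in the usual way.

**Corollary 1** *Assume (AS1)–(AS3) with $\mu=0$. Suppose we know numbers $D>0$ and $\Delta_0\ge\Delta(x^0)$, with some optimum within distance $D$ of $x^0$. For $0<\eta\le\Delta_0$, a point $x\in\Psi$ with $\mathrm E\,\Delta(x)\le\eta$ can be found within the bounds of Theorem 4, taking $\kappa=1+LD^2/\eta$ and $\varepsilon=\eta/(2\Delta_0)$.*

**Proof:** Apply Theorem 4 to $\tilde f(x)=f(x)-\eta\|x-x^0\|^2/(2D^2)$. Its maximum lies in $[f^*-\eta/2,f^*]$, and its initial gap is at most $\Delta_0$. Hence $\mathrm Ef(x)\ge\mathrm E\tilde f(x)\ge f^*-\eta$. **Q.E.D.**

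## 5. An Example from Search Theory

In the search model of [8], a target follows a path $\omega\in\Omega$ with probability $\pi(\omega)$, and all unit costs are 1. The effort is non-negative and is limited by $\Phi(t)$ at time $t$ and by $M$ in total. The reward is the detection probability

$$f(\varphi)=1-\sum_{\omega\in\Omega}\pi(\omega)\exp\Big(-\sum_{t=1}^T\alpha_{\omega(t)}\varphi(\omega(t),t)\Big).$$

Its Hessian has rank at most $|\Omega|$, so it need not be strictly concave. Corollary 1 applies with $x^0=0$, $\Delta_0=1$ and

$$L=\max_{i,t}\alpha_i^2\Pr\{\omega(t)=i\},\qquad D^2=M\max_t\Phi(t).$$

Store the term of the sum for each path. Evaluating the derivative at $(i,t)$, or changing $\varphi(i,t)$, then takes $O(1+|\Omega_{it}|)$ operations, where $\Omega_{it}$ is the set of paths through $(i,t)$. The samples containing a given index have total weight at most $1+2\log_2n$, and $\sum_{i,t}|\Omega_{it}|=T|\Omega|$. A plan whose expected detection probability is within $\eta$ of the optimum is therefore found in

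$$\tilde O\Big(T(K+|\Omega|)\sqrt{1+LD^2/\eta}\Big)$$

expected operations, where $\tilde O$ hides logarithmic factors.

For comparison, suppose that all $\alpha_i$ equal $\alpha$ and that the position of the target is uniformly distributed at each time. Then $L=\alpha^2/K$. At $\varphi=0$, the curvature in the direction of the constant plan is $\alpha^2T/K=TL$. The standard bound for accelerated gradient projection thus has at least $TL$ in place of $L$. In this case the leading term is reduced by a factor $\sqrt T$, up to logarithms.

## 6. Conclusions

We have strengthened the optimality condition for the doubly layered allocation problem to a two-sided estimate of the optimality gap, valid for any number of layers. The worst-case cost of the sampling scheme has the exact order $n\log n\cdot\min\{h,\log n\}$. For general submodular constraints its exponent rises to $3/2$. With layered budgets, the resulting method keeps every plan feasible and attains, up to logarithms, the accelerated coordinate rate known for problems without budgets.

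Theorems 2 and 3 are lower bounds for sampling schemes, and not for all algorithms. We do not know whether the logarithmic factors in (14) can be removed. Our bounds also use one curvature constant for all expenditures, and it remains to find how far separate constants can be exploited.

## References

- [1] N. Alon, A. Moitra and B. Sudakov: Nearly complete graphs decomposable into large induced matchings and their applications. *Journal of the European Mathematical Society*, **15**(2013) 1575–1596.
- [2] E. Cohen, E. Halperin, H. Kaplan and U. Zwick: Reachability and distance queries via 2-hop labels. *SIAM Journal on Computing*, **32**(2003) 1338–1355.
- [3] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld and A. Samorodnitsky: Monotonicity testing over general poset domains. *Proceedings of the 34th ACM Symposium on Theory of Computing* (2002) 474–483.
- [4] C. Greene and T.L. Magnanti: Some abstract pivot algorithms. *SIAM Journal on Applied Mathematics*, **29**(1975) 530–539.
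- [5] O. Güler: New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, **2**(1992) 649–664.
- [6] F. Hanzely, D. Kovalev and P. Richtárik: Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems. arXiv:2002.04670 (2020).
- [7] D.S. Hochbaum: Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, **19**(1994) 390–409.
- [8] R. Hohzaki and K. Iida: A concave maximization problem with double layers of constraints on the total amount of resources. *Journal of the Operations Research Society of Japan*, **43**(2000) 109–127.
- [9] T. Ibaraki and N. Katoh: *Resource Allocation Problems: Algorithmic Approaches* (The MIT Press, 1988).
- [10] B.O. Koopman: The theory of search III: The optimum distribution of searching effort. *Operations Research*, **5**(1957) 613–626.
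- [11] Y.T. Lee, A. Sidford and S.C. Wong: A faster cutting plane method and its implications for combinatorial and convex optimization. *Proceedings of the 56th IEEE Symposium on Foundations of Computer Science* (2015) 1049–1065.
- [12] H. Lin, J. Mairal and Z. Harchaoui: A universal catalyst for first-order optimization. *Advances in Neural Information Processing Systems*, **28**(2015) 3384–3392.
- [13] Q. Lin, Z. Lu and L. Xiao: An accelerated randomized proximal coordinate gradient method and its application to regularized empirical risk minimization. *SIAM Journal on Optimization*, **25**(2015) 2244–2273.
- [14] I. Necoara, Yu. Nesterov and F. Glineur: Random block coordinate descent methods for linearly constrained optimization over networks. *Journal of Optimization Theory and Applications*, **173**(2017) 227–254.
- [15] I. Necoara and A. Patrascu: A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints. *Computational Optimization and Applications*, **57**(2014) 307–337.
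- [16] Yu. Nesterov: Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, **22**(2012) 341–362.
- [17] A.V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J.W. Lavington and J. She: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169 (2023).
- [18] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency* (Springer, Berlin, 2003).
- [19] D.D. Sleator and R.E. Tarjan: A data structure for dynamic trees. *Journal of Computer and System Sciences*, **26**(1983) 362–391.
- [20] P. Tseng and S. Yun: Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, **140**(2009) 513–535.
- [21] T. Vidal, D. Gribel and P. Jaillet: Separable convex optimization with nested lower and upper constraints. arXiv:1703.01484 (2017).
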